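# On arcs of stationary points: the Lipschitz threshold

Claude

*Autonomous unpublished manuscript*

Let $S$ be a closed convex cone in $R^n$, $e$ an interior point of its polar, and $g$ a continuous map. The stationary points of $g$ on the truncations $\{x\in S:(e,x)\le r\}$ include a connected set $T$ that contains one for every $r$. Eaves asked when $T$ is arcwise connected. We determine the moduli of continuity that guarantee this for almost every $e$. If $g$ is locally Lipschitz and the complementarity problem has a totally disconnected solution set, then $T$ is arcwise connected for almost every $e$. For each weaker modulus $\omega$, if $n\ge2$ and $S$ has interior points, there is a gradient map with modulus $\omega$ and exactly one solution for which $T$ is arcwise connected for no $e$.

Our main theorem shows that, for $n\ge3$, changing the homotopy does not in general help. For a typical $v$ in a Banach space of maps with modulus $\omega$, and every locally Lipschitz $g_0$, no nondegenerate $C^1$ homotopy for $g_0+v$ with fewer than $n/2$ parameters has an arc in its zero set.

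## 1. Introduction

We work in $R^n$ with inner product $(x,y)$ and norm $|x|$. Complex space is covered by using $\operatorname{re}(x,y)$. Throughout, $S$ is a closed convex cone whose polar
$$S^*=\{y:(x,y)\ge0\text{ for all }x\in S\}$$
has interior points, and $g:R^n\to R^n$ is continuous. A point $x$ of a convex set $K$ is *stationary* for $(K,g)$ if $(g(x),z-x)\ge0$ for all $z\in K$. The stationary points of $(S,g)$ are the solutions of the complementarity problem
$$x\in S,\qquad g(x)\in S^*,\qquad (g(x),x)=0. \tag{1.1}$$
They form a closed set $X(g)$. For $e\in\operatorname{int}S^*$ and $r\ge0$ put
$$D_r(e)=\{x\in S:(e,x)\le r\},$$
and let $\Sigma_e(g)$ be the set of points that are stationary for some $(D_r(e),g)$. An *Eaves set* is a closed connected set $T\subset\Sigma_e(g)$ that contains a stationary point of $(D_r(e),g)$ for every $r\ge0$. It contains $0$, and it is unbounded or meets $X(g)$ [19, Lemma 2.5].

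For affine $g$ on the orthant, Lemke's algorithm [16] follows a polygonal path in $\Sigma_e(g)$. Eaves [6] proved that a connected set survives for continuous $g$. He showed that it need not be arcwise connected, and asked for conditions that make it so. This amounts to asking when there is still a path to follow. Nanda and Nanda [19, Theorems 3.1 and 3.2] proved that Eaves sets exist for all $S$, $g$ and $e$ as above, and that strict monotonicity gives arcwise connectedness.

Without monotonicity, the usual source of paths is Sard's theorem. For $C^2$ data it gives a curve for almost every value of a parameter, as in the methods of Kellogg, Li and Yorke [11], Smale [20], and Chow, Mallet-Paret and Yorke [4]; see [12] for complementarity problems. Nonsmooth data have been treated by smoothing [2], and there is a Sard theorem for semi-algebraic problems [5]. These results leave two questions. How much regularity does a path really need? And if one homotopy has no path, can one be recovered by perturbing the data or by choosing another homotopy?

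A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. A map is *$\omega$-continuous* if on each bounded set it satisfies $|g(x)-g(x')|\le C\omega(|x-x'|)$ for some $C$. Either $\omega(t)/t$ is bounded, and we call $\omega$ *Lipschitz*, or $\omega(t)/t\to\infty$ as $t\to0$.

The answer to the first question is that the Lipschitz condition is the exact threshold (Theorems 3.1 and 3.4). If $X(g)$ is totally disconnected, even a one-sided Lipschitz condition makes Eaves sets arcwise connected for almost every $e$. If $n\ge2$ and $S$ has interior points, no weaker modulus guarantees this for a single $e$, even for gradient maps with one solution. In particular a modulus that behaves like $t\log(1/t)$ near $0$, which suffices for uniqueness in differential equations, does not suffice here.

For the second question, consider an equation
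$$H(x,t,g(x))=0,\qquad t\in R^p, \tag{1.2}$$
where $H=H(x,t,y)$ is a $C^1$ map from an open set into $R^n$. We call the homotopy $H$ *nondegenerate* if $\partial_yH$ is invertible and $\partial_tH$ has rank $p$. This is a condition on the formula $H$ and does not involve $g$. Examples with $p=1$ and $b\neq0$ are:

- the Newton homotopy $y-tb$;
- the fixed point homotopy $ty+(1-t)(x-a)$, where $t>0$ and $y\ne x-a$;
- the weighted central path equations $x_iy_i-tb_i$, where $x>0$.

Let $V_\omega$ be the closure of the bounded Lipschitz maps $R^n\to R^n$ in the norm
$$\|v\|_\omega=\sup_x|v(x)|+\sup_{x\ne x'}\frac{|v(x)-v(x')|}{\omega(|x-x'|)}.$$
It is a Banach space. For every non-Lipschitz $\omega$, our main result (Theorem 3.2) gives a single residual set of $v\in V_\omega$ with the following property. If $g-v$ is locally Lipschitz, $H$ is nondegenerate and $p<n/2$, then the solutions of (1.2) contain no arc. The homotopy and the Lipschitz perturbation may both be chosen after $v$. As a consequence, on Lorentz cones in dimension at least four and on semidefinite cones of order at least three, $\Sigma_e(g)$ contains no arc for any $e$ (Theorem 3.3).

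The positive result combines known tools: Minty's parametrization [18], the coarea inequality, and the local connectedness of continua of finite length [7]. Compare the study of Lipschitz level sets in [1]. The closest predecessor of the main theorem is the theorem of Krasinkiewicz [13] and Levin [17], which builds on Bing [3]. It says that all continua in the level sets of a typical continuous function are indecomposable. That theorem concerns the uniform norm and a family of equations fixed in advance. What is new here is a perturbation whose Lipschitz constant stays bounded as its amplitude tends to zero, and which folds the solution sets of all equations with given bounds at once. The fold is a form of the crookedness condition of [14]. The construction also uses the splitting of space between a skeleton and its dual, familiar from the theory of widths [9].

We do not treat Eaves's other question, on the uniqueness of $T$. We do not know whether the bound $p<n/2$ can be improved.

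## 2. Preliminary results

A *continuum* is a nonempty compact connected set. It is *decomposable* if it is the union of two proper subcontinua, as every arc is. *Length* means one-dimensional Hausdorff measure, and submanifolds are embedded. We use four standard facts; see [15] for (A)–(C) and [8, 2.10.25] for (D).

**(A)** If $T\subset R^n$ is closed and connected, $U$ is bounded and open, and $T\not\subset U$, then every component of $T\cap\overline U$ meets $\partial U$.

**(B)** A bounded sequence of continua has a subsequence that converges to a continuum in the Hausdorff metric.

**(C)** A closed, connected, locally connected subset of $R^n$ is arcwise connected.

**(D)** For a Lipschitz map from a compact subset of $R^n$ to a sphere or Euclidean space of dimension $k\le n$, almost every fibre has finite $(n-k)$-dimensional Hausdorff measure.

**LEMMA 2.1.** *Let $x\in\Sigma_e(g)$, $x\neq0$, and put $\lambda(x)=-(g(x),x)/(e,x)$. Then $\lambda(x)\ge0$, and $x$ is stationary for $(S,g+\lambda(x)e)$.*

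Proof. The point $x$ is stationary for $(D_r(e),g)$ with $r=(e,x)>0$. Testing with $0$ gives $\lambda(x)\ge0$. For nonzero $z\in S$, testing with $rz/(e,z)$ gives $(g(x)+\lambda(x)e,z)\ge0$. Equality holds at $z=x$. ∎

Call $g$ *hypomonotone* if for each $R$ there is a $\kappa\ge0$ such that
$$(g(x)-g(x'),x-x')\ge-\kappa|x-x'|^2\qquad(x,x'\in S,\ |x|,|x'|\le R). \tag{2.1}$$
Locally Lipschitz maps and monotone maps are hypomonotone.

**LEMMA 2.2.** *Let $g$ be continuous and hypomonotone. For almost every $e\in\operatorname{int}S^*$, each compact subset of $\Sigma_e(g)\setminus X(g)$ has finite length. For almost every $q\in R^n$, the set $X(g+q)$ is discrete.*

Proof. Fix a positive integer $R$, and take $\kappa$ as in (2.1). For $z\in R^n$, the map $x\mapsto g(x)+(\kappa+1)x-z$ has a stationary point on the compact convex set $\{x\in S:|x|\le R\}$, by [10]. If $x,x'$ are such points for $z,z'$, adding their defining inequalities gives $|x-x'|^2\le(z-z',x-x')$. So $x=p_R(z)$ is unique and $p_R$ is $1$-Lipschitz. Put
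$$F_R(z)=(\kappa+1)p_R(z)-z.$$
This map is Lipschitz, and inverse images of compact sets are compact. If $x\in X(g+y)$ and $|x|\le R$, then $z=(\kappa+1)x-y$ satisfies $p_R(z)=x$ and $F_R(z)=y$. Thus
$$X(g+y)\cap\{|x|\le R\}\subset p_R\big(F_R^{-1}(y)\big). \tag{2.2}$$
The second assertion follows from (D) with $k=n$.

Next apply (D) to $F_R/|F_R|$ on $\{1/j\le|F_R|\le j\}$. For almost every $e$, the fibre over $e/|e|$ has finite length for all positive integers $R$ and $j$. Fix such an $e$ and a compact set $K\subset\Sigma_e(g)\setminus X(g)$.

On $K\setminus\{0\}$ the function $\lambda$ is bounded above, because $(e,x)\ge c|x|$ on $S$ for some $c>0$. It is also bounded away from zero, since otherwise a limit in Lemma 2.1 would give a point of $K\cap X(g)$. By (2.2), $K\setminus\{0\}$ lies in the image of one of these fibres under $p_R$. It therefore has finite length. ∎

We now prepare the negative results. The next lemma is the only place where their hypothesis on $\omega$ is used.

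**LEMMA 2.3.** *Let $\omega$ be a non-Lipschitz modulus. Suppose that $|w_\eta|\le C\eta$ and $\operatorname{Lip}w_\eta\le C$, with $C$ independent of $\eta$. Then $\|w_\eta\|_\omega\to0$ as $\eta\to0$.*

Proof. Since $\omega$ is nondecreasing and $\omega(t)/t$ is nonincreasing,
$$|w_\eta(x)-w_\eta(x')|\le2C\min(\eta,|x-x'|)\le2C\frac{\eta}{\omega(\eta)}\,\omega(|x-x'|).$$
Moreover $\eta/\omega(\eta)\to0$. ∎

A *pair* $\beta=(B_0,B_1)$ consists of two closed balls with rational centres and positive rational radii, such that the concentric open balls $U_0,U_1$ of twice the radii are disjoint. For each pair, fix a Lipschitz function $\tau:R^n\to[-1,1]$ with
$$\tau=-1\text{ on }B_0,\qquad\tau=1\text{ on }B_1,\qquad\tau\ge0\text{ off }U_0,\qquad\tau\le0\text{ off }U_1.$$
A continuum is *split* by $\beta$ if it is the union of two intersecting continua $K_0,K_1$, where $K_0$ meets $B_0$ and misses $U_1$, and $K_1$ meets $B_1$ and misses $U_0$. Every decomposable continuum is split by some pair: write it as $K_0\cup K_1$ with proper subcontinua, and take small balls about a point of $K_0\setminus K_1$ and a point of $K_1\setminus K_0$.

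Let $N:[0,1]\to R$ be the piecewise linear interpolant of the values
$$N(0)=-2,\qquad N(\tfrac13)=\tfrac12,\qquad N(\tfrac23)=-\tfrac12,\qquad N(1)=2.$$
It is $8$-Lipschitz, and
$$N(s)\ge-\tfrac34\ \Rightarrow\ s\ge\tfrac16,\qquad\qquad N(s)\le\tfrac34\ \Rightarrow\ s\le\tfrac56. \tag{2.3}$$

**LEMMA 2.4.** *If $K$ is split by $\beta$, no continuous $\sigma:K\to[0,1]$ satisfies $|N\circ\sigma-\tau|<\frac12$ on $K$.*

Proof. Suppose that $\sigma$ does. On $K_0$ we have $\tau\le0$, so $\sigma\ne\frac13$. At a point of $K_0\cap B_0$ we have $N\circ\sigma<-\frac12$, so $\sigma<\frac13$. By connectedness, $\sigma<\frac13$ throughout $K_0$. Symmetrically, $\sigma>\frac23$ throughout $K_1$. This is impossible, because $K_0$ and $K_1$ intersect. ∎

For a set $I$ of indices, $x_I$ denotes the corresponding subvector and $I^c$ the complementary set.

**DEFINITION.** Let $I,J\subset\{1,\dots,n\}$ be nonempty, with $|I|>|J|/2$, and let $L$ be a positive integer. A set $K$ is *$(I,J,L)$-tame* for a map $v$ if, for all $x,x'\in K$,
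$$|x-x'|\le L|x_J-x'_J|, \tag{2.4}$$
$$|v_I(x)-v_I(x')|\le L\big(|x-x'|+|v_{I^c}(x)-v_{I^c}(x')|\big). \tag{2.5}$$
It is *tame* for $v$ if this holds for some such triple.

These inequalities hold locally when $K$ lies in a $|J|$-dimensional manifold and $v$ satisfies $|I|$ independent smooth equations on $K$. They do not mention the equations themselves. This is what lets one perturbation deal with all equations together.

**PROPOSITION 2.5.** *Fix a Lipschitz map $u:R^n\to R^n$, a triple $(I,J,L)$ and a pair $\beta$. There are a constant $C$ and, for all small $\eta>0$, maps $w_\eta$ with $|w_\eta|\le C\eta$ and $\operatorname{Lip}w_\eta\le C$, such that no continuum split by $\beta$ is $(I,J,L)$-tame for $u+w_\eta$.*

Proof. Put $d=|J|$ and $m=\lfloor d/2\rfloor+1$. Then $m\le d$ and $d-m\le m-1$. Moving an index from $I$ to $I^c$ preserves (2.5), so we may assume $|I|=m$. Set
$$L_1=L+(L+1)\operatorname{Lip}u,\qquad\rho=2Ln,\qquad\varepsilon=\frac1{100n},\qquad A=\frac{L_1\rho}{\varepsilon}.$$

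*The perturbation.* Let $0<\eta\le1$. For $j\in J$ define the sawtooth function
$$a_j(x)=\operatorname{dist}(x_j/\eta,\,2\mathbb Z)\in[0,1].$$
Let $s_1(x)\le\dots\le s_d(x)$ be these $d$ numbers in increasing order. Each $s_i$ is $(1/\eta)$-Lipschitz. Define two maps into $R^m$ by
$$P^+=(s_1,\dots,s_{m-1},\,s_m),\qquad P^-=(s_{m+1},\dots,s_d,0,\dots,0,\,s_m),$$
where the second has $2m-1-d$ zeros. Take a Lipschitz function $\chi:R\to[0,1]$ that equals $0$ on $(-\infty,-\frac14]$ and $1$ on $[\frac14,\infty)$. Put
$$\Gamma=N\circ s_m-\tau,\qquad G=\chi(\Gamma)P^++\big(1-\chi(\Gamma)\big)P^-.$$
The last coordinate of $G$ is always $s_m$. Let $w_\eta$ equal $A\eta G$ in the coordinates $I$, and $0$ in the others. Since $|G|\le\sqrt m$ and $\operatorname{Lip}G=O(1/\eta)$, the required bounds on $w_\eta$ hold.

Take $\eta$ so small that
$$2\rho\eta<\operatorname{dist}(B_0,B_1),\qquad\rho\eta\operatorname{Lip}\tau\le\tfrac18.$$
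Suppose that $K$ is split by $\beta$ and is $(I,J,L)$-tame for $u+w_\eta$. We shall show that $|\Gamma|<\frac12$ on $K$, which contradicts Lemma 2.4 with $\sigma=s_m$.

*A short piece of $K$.* Because $w_\eta$ vanishes in the coordinates $I^c$, inequality (2.5) gives
$$A\eta\,|G(x)-G(x')|\le L_1|x-x'|\qquad(x,x'\in K). \tag{2.6}$$
Fix $x^*\in K$. The diameter of $K$ exceeds $2\rho\eta$. By (A), there is a continuum $K'\subset K$ that contains $x^*$, lies in the closed ball of radius $\rho\eta$ about $x^*$, and meets the boundary of that ball. By (2.4), some coordinate $x_j$ with $j\in J$ varies on $K'$ by at least $\rho\eta/(L\sqrt d)\ge2\eta$. Since $K'$ is connected,
$$a_j(K')=[0,1]. \tag{2.7}$$
On the other hand, (2.6) gives
$$|G(x)-G(x^*)|\le\varepsilon\qquad(x\in K'). \tag{2.8}$$
In particular $|s_m(x)-s_m(x^*)|\le\varepsilon$ on $K'$. Therefore
$$|\Gamma(x)-\Gamma(x^*)|\le8\varepsilon+\tfrac18<\tfrac14\qquad(x\in K').$$

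*The case $\Gamma(x^*)\ge\frac12$.* Here $\Gamma>\frac14$ on $K'$. Thus $G=P^+$ on $K'$, and $s_m\ge\frac16$ there by (2.3). Let $\alpha\in[0,\frac16)$. By (2.7), $\alpha=a_j(x)$ for some $x\in K'$. Since $\alpha<s_m(x)$, it is one of $s_1(x),\dots,s_{m-1}(x)$, and so it is a coordinate of $G(x)$. By (2.8), it lies within $\varepsilon$ of a coordinate of $G(x^*)$. Hence $m$ intervals of length $2\varepsilon$ cover $[0,\frac16)$. This is impossible, since $2m\varepsilon\le\frac1{50}$.

*The case $\Gamma(x^*)\le-\frac12$.* Now $G=P^-$ and $s_m\le\frac56$ on $K'$. Each $\alpha\in(\frac56,1]$ is one of $s_{m+1}(x),\dots,s_d(x)$ for some $x\in K'$. It is again within $\varepsilon$ of a coordinate of $G(x^*)$, and the same contradiction follows.

Thus $|\Gamma(x^*)|<\frac12$ for every $x^*\in K$. ∎

**PROPOSITION 2.6.** *If $\omega$ is a non-Lipschitz modulus, there is a dense $G_\delta$ set $\mathcal R_\omega\subset V_\omega$ such that no decomposable continuum is tame for any $v\in\mathcal R_\omega$.*

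Proof. Let $\mathcal F(I,J,L,\beta)$ be the set of $v\in V_\omega$ for which some continuum in $\{|x|\le L\}$ is split by $\beta$ and is $(I,J,L)$-tame.

This set is closed. Indeed, given a convergent sequence in it, use (B) to make both halves $K_0,K_1$ of the associated continua converge. The limits intersect, meet the required closed balls, and miss the required open balls. Inequalities (2.4) and (2.5) pass to the limit by uniform convergence.

Its complement is dense. Bounded Lipschitz maps $u$ are dense in $V_\omega$, and by Proposition 2.5 and Lemma 2.3 each is a limit of maps $u+w_\eta$ outside the set.

Let $\mathcal R_\omega$ be the complement of the union of these countably many sets. It is dense by Baire's theorem. It has the stated property because every decomposable continuum is split by some pair, and tameness persists when $L$ is increased. ∎

## 3. The main theorems

We begin with the sufficient condition.

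**THEOREM 3.1.** *Let $g$ be locally Lipschitz or, more generally, continuous and hypomonotone. For almost every $e\in\operatorname{int}S^*$, every Eaves set $T$ has the following properties.*

*(i) If $X(g)$ is totally disconnected, then $T$ is arcwise connected.*

*(ii) Whatever $X(g)$ is, for each $\varepsilon>0$ a path of finite length in $T$ joins $0$ to a point $x$ with $\operatorname{dist}(x,X(g))\le\varepsilon$ or $|x|\ge1/\varepsilon$.*

The empty set counts as totally disconnected. By Lemma 2.2, the hypothesis of (i) holds for $g+q$ for almost every $q$.

Proof. Take $e$ as in Lemma 2.2. We show that a closed connected set $Y\subset\Sigma_e(g)$ is locally connected whenever $Y\cap X(g)$ is totally disconnected. By (C), it is then arcwise connected.

Suppose that $Y$ is not locally connected. Then there are $x\in Y$ and a closed ball $B$ about $x$ such that the component of $x$ in $Y\cap B$ is not a neighbourhood of $x$ in $Y$. Hence there are points $x_j\to x$ in pairwise distinct components $C_j$ of $Y\cap B$. By (A), each $C_j$ meets $\partial B$. By (B), we may suppose that the $C_j$ converge to a continuum $C\subset Y$, which has more than one point.

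Choose $x'\in C\setminus X(g)$, and a closed ball $B'$ about $x'$ of radius $\delta<\frac14\operatorname{diam}C$ that misses $X(g)$. For large $j$, the continuum $C_j$ comes within $\delta/2$ of $x'$ and also leaves $B'$. So $C_j\cap B'$ has length at least $\delta/2$. These sets are disjoint, and therefore $Y\cap B'$ has infinite length. This contradicts Lemma 2.2.

Taking $Y=T$ proves (i). For (ii), let
$$U=\{x:|x|<1/\varepsilon,\ \operatorname{dist}(x,X(g))>\varepsilon\}.$$
If $0\notin U$, take the constant path. Otherwise let $Y$ be the component of $0$ in $T\cap\overline U$. It meets $\partial U$ by (A). It misses $X(g)$, so it has finite length and is arcwise connected. ∎

The next theorem is the main result. The set $\mathcal R_\omega$ depends only on $n$ and $\omega$.

**THEOREM 3.2.** *Let $\omega$ be a non-Lipschitz modulus, and let $g=g_0+v$ with $v\in\mathcal R_\omega$ and $g_0$ locally Lipschitz. Let $M\subset R^n$ be a $C^1$ submanifold of dimension $d\ge1$. Let $H(x,t,y)$ be a $C^1$ map from an open set $W\subset R^n\times R^p\times R^n$ into $R^k$ such that*
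$$\operatorname{rank}\partial_yH=k,\qquad\operatorname{rank}\partial_tH=p,\qquad k-p>d/2.$$
*Then the set*
$$\{(x,t):x\in M,\ (x,t,g(x))\in W,\ H(x,t,g(x))=0\} \tag{3.1}$$
*contains no arc. Indeed, each of its points has a relative neighbourhood that contains no decomposable continuum.*

*In particular, if $H$ is a nondegenerate homotopy with $p<n/2$, the solutions of (1.2) contain no arc.*

Proof. Fix a point $(x^0,t^0)$ of (3.1). Let $E$ and $F$ be the values of $\partial_tH$ and $\partial_yH$ at $(x^0,t^0,g(x^0))$. For two points of (3.1), write $\Delta x,\Delta t,\Delta y$ for the differences of their values of $x$, $t$ and $y=g(x)$. Given $\theta>0$, if both points are close enough to $(x^0,t^0)$, then
$$|E\Delta t+F\Delta y|\le C|\Delta x|+\theta(|\Delta t|+|\Delta y|). \tag{3.2}$$
Here and below the constants are independent of small $\theta$. Since $E$ is injective, a small choice of $\theta$ gives
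$$|\Delta t|\le C(|\Delta x|+|\Delta y|). \tag{3.3}$$

Let $\Pi$ be the orthogonal projection of $R^k$ whose kernel is the range of $E$. The matrix $\Pi F$ has rank $k-p$. Let $I$ index $k-p$ independent columns of it. Applying $\Pi$ to the vector on the left of (3.2), and using (3.3), we obtain
$$|\Delta y_I|\le C\big(|\Delta x|+|\Delta y_{I^c}|+\theta|\Delta y|\big).$$
Fix $\theta$ small enough to absorb the last term. Since $\Delta v=\Delta y+O(|\Delta x|)$, inequality (2.5) follows for some $L$. Also, near $x^0$ the manifold $M$ is a Lipschitz graph over a set $J$ of $d$ coordinates. This gives (2.4), and $|I|>|J|/2$ by hypothesis.

Thus a relative neighbourhood of $(x^0,t^0)$ in (3.1) projects onto a set in $x$-space that is tame for $v$. By (3.3) the projection is injective there, so it is a homeomorphism on each continuum in that neighbourhood. Proposition 2.6 shows that none of these continua is decomposable. Every arc has arbitrarily small subarcs, so (3.1) contains no arc.

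The last assertion is the case $M=R^n$, $k=n$. ∎

Since $M$ is arbitrary, the theorem also applies on the curved parts of the boundary of a cone.

**THEOREM 3.3.** *Let $g$ be as in Theorem 3.2. Let $Z\subset S$ be a closed set containing $0$. Suppose that $S\setminus Z$ is a countable union of $C^2$ submanifolds of dimension at least three, each invariant under multiplication by positive numbers. Then, for every $e\in\operatorname{int}S^*$, every arc in $\Sigma_e(g)$ lies in $Z$. In particular:*

*(i) if $n\ge3$, no such arc meets the interior of $S$;*

*(ii) if $S$ is polyhedral, every such arc lies in the union of the faces of dimension at most two;*

*(iii) there is no such arc if $S$ is the Lorentz cone in $R^n$ with $n\ge4$, the real positive semidefinite cone of order at least three, or the Hermitian positive semidefinite cone of order at least two.*

Proof. An arc not contained in $Z$ has a subarc that misses $Z$. Each submanifold is a countable union of compact sets. By Baire's theorem, a smaller subarc $\gamma$ lies in one of the submanifolds, say $M$, of dimension $d\ge3$.

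After shortening $\gamma$, choose linearly independent $C^1$ vector fields $b_1,\dots,b_d$ near $\gamma$ that span the tangent spaces of $M$. Put
$$H_i(x,t,y)=(y+te,\,b_i(x)),\qquad i=1,\dots,d.$$
Then $\partial_yH$ has rank $d$. For $x\in M$, the vector $x$ is tangent to $M$ and $(e,x)>0$. Hence $\partial_tH\ne0$ for $x$ near $\gamma$.

By Lemma 2.1, each $x\in\gamma$ minimizes the linear function $(g(x)+\lambda(x)e,\,\cdot\,)$ on $S$, and so on $M$. Therefore $H(x,\lambda(x),g(x))=0$. Since $\lambda$ is continuous on $\gamma$, the points $(x,\lambda(x))$ form an arc in (3.1). This contradicts Theorem 3.2, because $d-1>d/2$.

For (i), take $Z=\partial S$. For (ii), use the relative interiors of the faces of dimension at least three. For (iii), take $Z=\{0\}$. The Lorentz cone without its vertex consists of two manifolds, of dimensions $n$ and $n-1$. The positive semidefinite matrices of order $\nu$ and fixed positive rank form a manifold of dimension at least $\nu$ in the real case, and at least $2\nu-1$ in the Hermitian case. ∎

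In case (iii), if $g(0)\notin S^*$, every Eaves set is a connected set with more than one point in which every path is constant. The absence of arcs persists when any locally Lipschitz map is added to $g$. Also, $g_0$ may be strongly monotone and affine, and $\|v\|_\omega$ may be as small as we please.

The final theorem states the threshold. Its proof uses a separate construction, which covers the plane and produces a gradient map. The obstruction therefore occurs already for minimization problems.

**THEOREM 3.4.** *Let $n\ge2$, let $S$ and $S^*$ have interior points, and let $\omega$ be a modulus. The following are equivalent.*

*(a) $\omega$ is Lipschitz.*

*(b) For every $\omega$-continuous $g$ with $X(g)$ totally disconnected, all Eaves sets are arcwise connected for almost every $e\in\operatorname{int}S^*$.*

*(c) For every $\omega$-continuous gradient map $g=\nabla f$ such that (1.1) has exactly one solution, some $e\in\operatorname{int}S^*$ has an arcwise connected Eaves set.*

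Proof. Theorem 3.1 shows that (a) implies (b). The existence of Eaves sets [19, Theorem 3.1] shows that (b) implies (c). Suppose that $\omega$ is not Lipschitz. We construct a function $f$ that violates (c).

*The convex starting function.* Choose orthonormal coordinates whose first basis vector lies in $\operatorname{int}S$, and write $e=(e_1,e')$. There is a $C_0$ such that $e_1>0$ and $|e'|\le C_0e_1$ for all $e\in\operatorname{int}S^*$. Put $R=3C_0+1$ and
$$Q=\{\xi:-3\le\xi_1\le1,\ |\xi'|\le R\}.$$
Choose $a$ with $a+Q\subset\operatorname{int}S$, and use the coordinates $\xi=x-a$. Let $f_0=\varphi(\xi_1)+\frac12|\xi'|^2$, where
$$\varphi'(s)=\begin{cases}s,&s\ge-1,\\-1,&-2\le s\le-1,\\s+1,&s\le-2.\end{cases}$$
Then $\nabla f_0$ is Lipschitz, and $(\nabla f_0,\xi)\ge\frac12|\xi|^2$.

*The perturbation.* Take closed intervals $[-2,-1]=Y_0\supset Y_1\supset\cdots$ with centre $-\frac32$ and lengths decreasing strictly to $\frac12$. For $j\ge0$ choose smooth functions $\chi_j,\tau_j$ on the real line as follows.

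- The function $\chi_j$ vanishes off $Y_{2j}$ and equals $1$ on $Y_{2j+1}$.
- The function $\tau_j$ is nondecreasing and vanishes on $Y_{2j+2}$. It equals $-1$ at the left end of $Y_{2j+1}$ and $1$ at the right end.

For numbers $\eta_j>0$ to be chosen, define
$$u_0(s)=s,\qquad u_{j+1}=u_j+2\eta_j\sin(2\pi u_j/\eta_j),$$
$$\sigma_j(\xi_1,s)=\frac{u_j(s)}{\eta_j}+5\tau_j(\xi_1),\qquad\psi_j(\xi)=2\eta_j\chi_j(\xi_1)\int_0^{\xi_2}\sin\big(2\pi\sigma_j(\xi_1,s)\big)\,ds.$$
Let $\zeta(\xi_2)$ be smooth, compactly supported, and equal to $1$ near $[-R,R]$.

Suppose that $\eta_0,\dots,\eta_{j-1}$ have been fixed, and let $\eta_j\to0$. The function $\zeta\psi_j$ and its first derivatives are $O(\eta_j)$, and its second derivatives stay bounded. So $\|\nabla(\zeta\psi_j)\|_\omega\to0$ by Lemma 2.3.

Moreover $u_j$ is real analytic and nonconstant, so $u_j'$ has finitely many zeros in $[-R,R]$. Integration by parts away from these zeros shows that
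$$\int_0^{\xi_2}\exp\big(2\pi i\,u_j(s)/\eta_j\big)\,ds\to0$$
uniformly for $|\xi_2|\le R$. Hence $\partial_1\psi_j=o(\eta_j)$ on $Q$.

Put $\delta=1/(4C_0+2)$. These estimates let us choose the $\eta_j$ successively so that $\sum\zeta\psi_j$ converges in $C^1$, so that $\sum_j\|\nabla(\zeta\psi_j)\|_\omega<\frac12$, and so that on $Q$
$$|\partial_1\psi_j|\le\delta\eta_j,\qquad\sum_{i>j}|\nabla\psi_i|\le\delta\eta_j. \tag{3.4}$$
Let $f=f_0+\sum\zeta\psi_j$. Then $g=\nabla f$ is $\omega$-continuous.

The perturbation of the gradient has size less than $\frac12$, and it vanishes unless $\xi_1\in[-2,-1]$, where $|\xi|\ge1$. Therefore $g(a)=0$, and $(g(x),x-a)>0$ for $x\ne a$. So $a$ is the only stationary point on any convex set that contains it. In particular $X(g)=\{a\}$, and every Eaves set contains both $0$ and $a$.

*An arc from $a$ to $0$ must cross $Y_1$.* Fix any $e\in\operatorname{int}S^*$. By Lemma 2.1, $\nabla f=-\lambda e$ with $\lambda\ge0$ at each point of $\Sigma_e(g)\cap(a+Q)$. At such a point $-\frac52\le\partial_1f\le0$. Consequently $\xi_1\le0$ and
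$$|\xi'|\le\tfrac52C_0+\tfrac12<R.$$
An arc in $\Sigma_e(g)$ from $a$ to $0$ must leave $a+Q$, and it can do so only through the face $\xi_1=-3$.

Call an arc in $\Sigma_e(g)\cap(a+Q)$ a *crossing* of $Y_i$ if $\xi_1$ stays in $Y_i$ and takes the two endpoint values of $Y_i$ at the two ends of the arc. We have shown that an arc from $a$ to $0$ contains a crossing of $Y_1$.

*Each crossing contains three more.* Consider a crossing of $Y_{2j+1}$, oriented from left to right. For $i<j$ we have $\partial_1\psi_i=0$ and $\partial_2\psi_i=u_{i+1}-u_i$ on it. Hence (3.4) gives
$$|\partial_1f+1|\le2\delta\eta_j,\qquad\big|\partial_2f-\eta_j(\sigma_j+2\sin2\pi\sigma_j-5\tau_j)\big|\le\delta\eta_j.$$
Also $\partial_2f=(e_2/e_1)\partial_1f$ on the crossing. With $c=-e_2/(e_1\eta_j)$, it follows that
$$|\sigma_j+2\sin2\pi\sigma_j-5\tau_j-c|\le\tfrac12. \tag{3.5}$$
Choose $s'\in(c-1,c]$ with $s'\equiv\frac14\pmod1$, and put $s''=s'+\frac12$. By (3.5),
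$$\tau_j=-1\Rightarrow\sigma_j<s',\qquad\tau_j=1\Rightarrow\sigma_j>s'',$$
$$\sigma_j=s'\Rightarrow\tau_j>0,\qquad\sigma_j=s''\Rightarrow\tau_j<0.$$
Along the crossing, $\sigma_j$ therefore takes the value $s'$ and later the value $s''$. So $\xi_1$ starts to the left of $Y_{2j+2}$, passes to its right, returns to its left, and ends on its right. The crossing thus contains three nonoverlapping crossings of $Y_{2j+3}$.

By induction, a crossing of $Y_1$ contains $3^j$ nonoverlapping subarcs of diameter at least $\frac12$, for every $j$. This contradicts the uniform continuity of its parametrization. Hence no arc in $\Sigma_e(g)$ joins $0$ to $a$, for any $e$, and (c) fails. ∎
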